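\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\xA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tm}{\theta_{\max}}
\newcommand{\AS}{A_{\mathbf{S},\mathbf{P},\Theta}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Regret Bound for Combinatorial Multi-Armed Bandits with Markovian Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of learning a best matching of $M$ users to $N\ge M$ resources when each user-resource pair draws its rewards from an unknown rested Markov chain. Gai, Krishnamachari and Liu showed that their MLMR policy has regret logarithmic in time and polynomial in $M$ and $N$, once its exploration constant is large enough. We give a short, self-contained proof of their theorem. It quotes no concentration inequality and no stopping-time result. Both are replaced by one nonnegative solution of the Poisson equation, from which the tail bound follows by $1-x\le\exp(-x)$. The proof needs neither reversibility nor aperiodicity. It also gives a smaller additive term and a lower threshold for the exploration constant, independent of $M$.
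\end{abstract}

\section{Introduction}\label{sec:intro}

In a multi-armed bandit problem, a player chooses repeatedly among options of unknown value and learns only about the options chosen. The cost of learning is measured by the regret, the expected shortfall against a player who knows the best option from the start. In network scheduling the options are often matchings, for instance of users to channels, and the quality of a link often has memory.

Gai, Krishnamachari and Liu~\cite{GKL} modeled both features by attaching a Markov chain to every user-resource pair. They proposed the policy Matching Learning for Markovian Rewards (MLMR), and their main theorem bounds its regret at time $n$ by $O(M^3NL\ln n)$, where $L$ is the exploration constant. Their proof rests on two imported results: Gillman's Chernoff bound~\cite{Gillman}, obtained by eigenvalue perturbation, and a lemma of Anantharam \emph{et al.}~\cite{AVW} on occupation counts at stopping times. It applies the first to each state separately and then takes a union bound over $2M$ sample counts.

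Our contribution is a proof from first principles. We write down a solution $h\ge0$ of the Poisson equation for each chain. The function $1+\beta h$ then gives a tail bound of the required strength through a single inequality, (\ref{eq:key}) below. The same $h$, summed over the pairs, compares actual rewards with stationary means by telescoping. What remains is a count familiar from the i.i.d.\ case.

Section~\ref{sec:prior} compares this argument with earlier ones and identifies the ideas it borrows. Sections~\ref{sec:form} and~\ref{sec:alg} recall the model, the policy and the theorem of~\cite{GKL}. The whole proof is in Section~\ref{sec:regret}. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes.

\section{Prior Work}\label{sec:prior}

Earlier work bears on three parts of the problem: a) counting plays of dependent arms, b) handling Markovian rewards in a bandit, and c) bounding the tails of averages along a chain.

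\subsection{Dependent arms with i.i.d.\ rewards}

MLMR descends from the UCB1 policy of Auer \emph{et al.}~\cite{Auer}, which Gai, Krishnamachari and Jain~\cite{GKJ} adapted to matchings. Both \cite{GKJ} and~\cite{GKL} charge a non-optimal play to a little-sampled pair in it. Chen, Wang and Yuan~\cite{CWY} organized the analysis around one event per time slot, on which all estimates are accurate. They and Kveton \emph{et al.}~\cite{Kveton} also obtained sharper bounds by finer counting. Our proof of Theorem~\ref{thm:1} uses the charging idea and the single event, and we claim no novelty for that step.

\subsection{Independent arms with Markovian rewards}

Anantharam \emph{et al.}~\cite{AVW} analyzed rested Markovian bandits asymptotically. Tekin and Liu~\cite{TL} gave the finite-time analysis, based on~\cite{Gillman}, on which \cite{GKL} builds. Moulos~\cite{Moulos} found a simple martingale analysis for all irreducible chains, close to the Poisson-equation method of Glynn and Ormoneit~\cite{GO}. It needs an exploration constant quadratic in the maximal hitting time. It therefore does not yield the theorem of~\cite{GKL}, whose threshold is linear in the inverse eigenvalue gap (see Section~\ref{sec:ex}). The telescoping in our Lemma~\ref{lem:3} is standard, and H.~Chen \emph{et al.}~\cite{CGSS} also use the Poisson equation to decompose the regret of rested bandits.

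\subsection{Tail bounds for Markov chains}

Bounds with exponent linear in the gap were proved for reversible chains by Gillman~\cite{Gillman}, and in sharp form by Le\'on and Perron~\cite{LP}. The simplest proofs of such bounds known to us are recent. Kachaiev~\cite{Kachaiev} treats the absolute $L^2$ gap by an operator factorization, a rank-one resolvent criterion, a convexity argument and Hoeffding's lemma. Huang and Li~\cite{HL} treat the singular-value gap of $I-P$ by a recursion for the moment generating function, which they close with variance estimates. Zhu~\cite{Zhu} sharpens their result by resolvent methods.

The shortest proof of the theorem of~\cite{GKL} that we can assemble from this literature combines the count of~\cite{CWY} with four further steps:
\begin{itemize}
\item an $L^2$ tail bound such as that of~\cite{HL};
\item a change of initial distribution;
\item a comparison of singular values with eigenvalues, if the chains are not reversible;
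\item a separate lemma such as that of~\cite{AVW}.
\end{itemize}
Lemmas~\ref{lem:1}--\ref{lem:3} replace all four. Our tail bound is weaker than the $L^2$ bounds for large reversible chains, since its exponent loses a factor equal to the number of states. The threshold in~\cite{GKL} allows for the square of that factor.

The ingredients are classical. Lemma~\ref{lem:1} uses the fundamental matrix of Kemeny and Snell~\cite{KS}, and is essentially Seneta's trace bound for its ergodicity coefficient~\cite{Seneta}. Controlling exponential moments by a positive test function goes back to Donsker and Varadhan~\cite{DV}. Correcting a test function by a Poisson solution is the perturbed test function method~\cite{Kushner}. The step we have not seen elsewhere is (\ref{eq:key}): once $h$ is normalized to be nonnegative, the first-order correction $1+\beta h$ gives a sub-Gaussian bound with no remainder to estimate.

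\section{Problem Formulation}\label{sec:form}

There are $M$ users and $N\ge M$ resources, and we write $e=(i,j)$ for one of the $MN$ user-resource pairs. Pair $e$ carries an irreducible Markov chain $X^e_1,X^e_2,\ldots$ on a finite set $S_e$, with transition matrix $P_e$, stationary distribution $\pi^e$ and an arbitrary initial distribution. The chains are independent. They are also rested: the $m$-th use of $e$ pays $f_e(X^e_m)$, whenever that use occurs. The rewards $f_e(z)$ are nonnegative. (The analysis in~\cite{GKL} divides by them, and so takes them to be positive.) The stationary mean is $\mu_e=\sum_z\pi^e_zf_e(z)$.

An arm $k$ is a set $\xA_k$ of $M$ pairs that gives the users distinct resources. Its mean is $\mu^k=\sum_{e\in\xA_k}\mu_e$. We let $*$ denote an optimal arm, with mean $\mu^*$. In slot $t$ a policy selects an arm $k(t)$ on the basis of past observations. It sees the reward of each pair in $\xA_{k(t)}$ and collects their sum $Y(t)$. Its regret is
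\begin{equation}
R(n)=n\mu^*-\E\sum_{t=1}^nY(t).
\end{equation}
The regret bounds presuppose that some arm is non-optimal. In particular $N\ge2$, and some reward is positive.

The eigenvalue gap of pair $e$ is
\[
\epsilon_e=\min\{|1-\lambda|:\lambda\neq1\text{ an eigenvalue of }P_e\}.
\]
For a real spectrum this is the gap $1-\lambda_2$ of~\cite{GKL}. For a complex spectrum, $\lambda_2$ could be read as the largest real part or the largest modulus among the eigenvalues other than $1$. In both cases $\epsilon_e\ge1-\lambda_2$, so our results cover either reading. A one-state chain may be given any positive gap.

\section{Matching Learning for Markovian Rewards}\label{sec:alg}

For each pair $e$, the MLMR policy of~\cite{GKL} stores the number $n_e$ of its uses so far and the average $\hat\theta_e$ of the rewards it has paid. Algorithm~\ref{alg} states the policy. Each step of the main loop is one maximum-weight matching computation, and ties may be broken by any rule.

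\begin{algorithm}[ht]
\caption{MLMR~\cite{GKL}}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\ldots,MN$}
\State Play an arm containing the $t$-th pair.
\State Update $n_e$ and $\hat\theta_e$ for the pairs played.
\EndFor
\For{$t=MN+1,MN+2,\ldots$}
\State Play an arm $k$ maximizing
\[
\sum_{e\in\xA_k}\Bigl(\hat\theta_e+\sqrt{(L\ln t)/n_e}\Bigr).
\]
\State Update $n_e$ and $\hat\theta_e$ for the pairs played.
\EndFor
\end{algorithmic}
\end{algorithm}

In the notation of Table~\ref{tab}, Theorem~1 of~\cite{GKL} says the following. If the chains are aperiodic and
\begin{equation}\label{eq:oldL}
L\ge(50+40M)\,\tm^2s_{\max}^2/\epsilon_{\min},
\end{equation}
then the regret of MLMR satisfies
\begin{equation}\label{eq:old}
R(n)\le\left[\frac{4M^3NL\ln n}{\Delta_{\min}^2}+MN+D\right]\Delta_{\max}+\AS,
\end{equation}
where
\[
D=M^2N\frac{s_{\max}}{\pi_{\min}}\left(1+\frac{\epsilon_{\max}\sqrt L}{10s_{\min}\theta_{\min}}\right)\frac{\pi}{3}.
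\]
Here $\AS$ is a constant, determined by the state spaces, transition matrices and rewards, such that every policy satisfies
\begin{equation}\label{eq:A}
R(n)\le\sum_{t=1}^n\E\,\Delta_{k(t)}+\AS\quad\text{for all }n.
\end{equation}
We will show that such a constant exists, and then prove the regret bound for every constant satisfying (\ref{eq:A}). This includes the one chosen in~\cite{GKL}.

\section{Analysis of Regret}\label{sec:regret}

Table~\ref{tab} collects the notation.

\begin{table}[ht]
\centering\normalsize
\begin{tabular}{|lp{0.62\columnwidth}|}
\hline
$\Delta_k$: & $\mu^*-\mu^k$.\\
$\Delta_{\min},\Delta_{\max}$: & least and greatest positive $\Delta_k$.\\
$\theta_{\min},\tm$: & least and greatest reward $f_e(z)$.\\
$s_{\min},s_{\max}$: & least and greatest $|S_e|$.\\
$\epsilon_{\min},\epsilon_{\max}$: & least and greatest $\epsilon_e$.\\
$\pi_{\min}$: & least $\pi^e_z$.\\
$H$: & $\tm s_{\max}/\epsilon_{\min}$.\\
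\hline
\end{tabular}
\caption{Notation}\label{tab}
\end{table}

Three lemmas lead to Theorem~\ref{thm:1}. The first two concern the chain of a single pair, so we drop the index $e$. Functions on $S$ are column vectors, and $\pi$ is a row vector.

\begin{lemma}\label{lem:1}
For every $f:S\to[0,\tm]$ there is a function $h:S\to[0,H]$ with
\begin{equation}\label{eq:poisson}
h-Ph=f-\pi f.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The space $\mathbb R^S$ is the direct sum of the constants and $V=\{v:\pi v=0\}$, and $P$ preserves both. By irreducibility $P$ fixes only the constants, so its eigenvalues $\lambda_2,\ldots,\lambda_{|S|}$ on $V$ differ from $1$. Let $Z$ be the matrix that acts as the identity on the constants and as $(I-P)^{-1}$ on $V$. Then $Z\mathbf 1=\mathbf 1$, $(I-P)Z=I-\mathbf 1\pi$, and
\[
\tr Z-1=\sum_{r=2}^{|S|}\frac1{1-\lambda_r}\le\frac{s_{\max}}{\epsilon_{\min}}.
\]
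For $x\ne y$ we have $Z_{xy}=(PZ)_{xy}-\pi_y<\max_wZ_{wy}$. So the largest entry of column $y$ is $Z_{yy}$. Put
\[
h(x)=\sum_y(Z_{yy}-Z_{xy})\bigl(\tm-f(y)\bigr).
\]
In each term the first factor is nonnegative and the second lies in $[0,\tm]$. Hence $0\le h\le\tm(\tr Z-1)\le H$. Finally, $h$ differs from $Zf$ by a constant, which gives (\ref{eq:poisson}).
\end{IEEEproof}

\begin{lemma}\label{lem:2}
For every $f:S\to[0,\tm]$, every initial distribution, and all $m\ge1$ and $\delta>0$,
\[
\Pr\left\{\Bigl|\frac1m\sum_{l=1}^mf(X_l)-\pi f\Bigr|>\delta\right\}\le3\exp\left(-\frac{m\delta^2}{4\tm H}\right).
\]
\end{lemma}

\begin{IEEEproof}
We may assume $\delta\le\tm$, since otherwise the event is empty. With $h$ from Lemma~\ref{lem:1}, set
\[
g=f-\pi f,\qquad\beta=\frac{\delta}{2\tm H},\qquad u=1+\beta h.
\]
Then $g\le\tm$, $1\le u\le\frac32$ and $0\le1-1/u\le\beta H$. By (\ref{eq:poisson}), $Pu=u(1-\beta g/u)$. So $1-x\le\exp(-x)$ gives, at every state,
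\begin{equation}\label{eq:key}
\exp(\beta g)\,Pu\le u\exp\bigl(\beta g(1-1/u)\bigr)\le u\exp(\beta\delta/2).
\end{equation}
Let $W_m=u(X_{m+1})\exp\bigl(\beta\sum_{l=1}^mg(X_l)\bigr)$. Conditioning on $X_1,\ldots,X_m$ and applying (\ref{eq:key}) at $X_m$ shows that $\E W_m\le\exp(\beta\delta/2)\,\E W_{m-1}$. As $W_0\le\frac32$, we get $\E W_m\le\frac32\exp(m\beta\delta/2)$.

If $\sum_{l=1}^mg(X_l)>m\delta$, then $W_m>\exp(m\beta\delta)$. By Markov's inequality this has probability at most $\frac32\exp(-m\beta\delta/2)$, which is half the stated bound. The same argument for $\tm-f$ handles the lower tail.
\end{IEEEproof}

\begin{lemma}\label{lem:3}
Inequality (\ref{eq:A}) holds with $\AS=MNH$.
\end{lemma}

\begin{IEEEproof}
Take $h_e$ from Lemma~\ref{lem:1} with $f=f_e$. Let $z_e(t)$ be the state that pair $e$ would show if used in slot $t$, and put $\Phi_t=\sum_eh_e(z_e(t))\in[0,MNH]$. In slot $t$ only the chains in $\xA_{k(t)}$ move. Given the states and choices in slots $1,\ldots,t$, the conditional mean of $\Phi_{t+1}-\Phi_t$ is therefore
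\[
\sum_{e\in\xA_{k(t)}}(P_eh_e-h_e)(z_e(t))=\mu^{k(t)}-Y(t).
\]
Taking expectations and summing over $t$ gives
\[
R(n)-\sum_{t=1}^n\E\,\Delta_{k(t)}=\E[\Phi_{n+1}-\Phi_1]\le MNH.
\]
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{thm:1}
Let $L\ge16\,\tm^2s_{\max}/\epsilon_{\min}$, and let $\AS$ be any constant satisfying (\ref{eq:A}), for example $MNH$. Then for all $n\ge1$ the regret of MLMR satisfies
\[
R(n)\le\left[\frac{4M^3NL\ln n}{\Delta_{\min}^2}+MN+1\right]\Delta_{\max}+\AS.
\]
\end{theorem}

\begin{IEEEproof}
By (\ref{eq:A}), it suffices to show that the bracket bounds the expected number of non-optimal plays up to time $n$. The initialization accounts for at most $MN$ of them.

Call a slot $t>MN$ \emph{bad} if, for some pair $e$ and some $1\le m\le t$,
\[
\Bigl|\frac1m\sum_{l=1}^mf_e(X^e_l)-\mu_e\Bigr|>\sqrt{\frac{L\ln t}{m}},
\]
and \emph{good} otherwise. Since $L\ge16\tm H$, Lemma~\ref{lem:2} bounds the probability of each of these $MNt$ events by $3t^{-4}$. The expected number of bad slots is thus at most
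\begin{equation}\label{eq:bad}
\sum_{t>MN}\frac{3MN}{t^3}\le\frac{3}{2MN}<1.
\end{equation}

Now suppose a non-optimal arm $k$ is played in a good slot $t\le n$. Take $n_e$ and $\hat\theta_e$ at the start of the slot, and let $c_e=\sqrt{(L\ln t)/n_e}$. Every pair has $1\le n_e<t$, and so $|\hat\theta_e-\mu_e|\le c_e$. By the choice of $k$,
\begin{align*}
\mu^*\le\sum_{e\in\xA_*}(\hat\theta_e+c_e)&\le\sum_{e\in\xA_k}(\hat\theta_e+c_e)\\
&\le\mu^k+2\sum_{e\in\xA_k}c_e.
\end{align*}
Hence some $e\in\xA_k$ has $2Mc_e\ge\Delta_{\min}$, and for this pair
\begin{equation}\label{eq:ell}
1\le n_e\le\ell:=\frac{4M^2L\ln n}{\Delta_{\min}^2}.
\end{equation}
Label the slot with $(e,n_e)$. The play increases $n_e$, so no label occurs twice, and there are at most $MN\ell$ such slots. The three counts add up to at most $MN+1+MN\ell$, which is the bracket.
\end{IEEEproof}

Theorem~\ref{thm:1} contains Theorem~1 of~\cite{GKL}: condition (\ref{eq:oldL}) implies our condition on $L$, and $D>1$ in (\ref{eq:old}).

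Choosing $L$ requires some knowledge of the chains. To avoid this, Theorem~2 of~\cite{GKL} lets $L$ grow slowly with time. The same proof covers that variant.

\begin{theorem}\label{thm:2}
Run MLMR with $L(t)$ in place of $L$ in slot $t$, where $L(t)$ is positive, non-decreasing and unbounded. Let $t_1$ be the first $t$ with $L(t)\ge16\tm H$, and let $t_0=\max\{MN,t_1\}$. Then for all $n\ge1$,
\[
R(n)\le\left[\frac{4M^3NL(n)\ln n}{\Delta_{\min}^2}+t_0+1\right]\Delta_{\max}+\AS.
\]
\end{theorem}

\begin{IEEEproof}
The first $t_0$ slots contain at most $t_0$ non-optimal plays. For $t>t_0$, define bad slots and $c_e$ with $L(t)$ in place of $L$. The estimate (\ref{eq:bad}) remains valid because $L(t)\ge16\tm H$. Since $L(t)\le L(n)$ for $t\le n$, (\ref{eq:ell}) holds with $L(n)$ in place of $L$, and the labels are counted as before.
\end{IEEEproof}

As $t_0\le MNt_1$, this gives Theorem~2 of~\cite{GKL}, with $t_1$ as its constant $B_{\mathbf S,\mathbf P,\Theta}$ and without its assumption $L(n)\le n$.

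\section{Examples}\label{sec:ex}

\emph{Example 1.} The first system simulated in~\cite{GKL} has $M=2$, $N=4$, $s_{\max}=2$, $\tm=0.8$ and $\epsilon_{\min}=1.1$. The least integer $L$ allowed by (\ref{eq:oldL}) is $303$. Theorem~\ref{thm:1} allows $L=19$, which lowers the guaranteed coefficient of $\ln n$ by a factor of almost $16$.

\emph{Example 2.} Take a two-state chain with rewards $0$ and $1$ that switches state with a small probability $p$. Its gap is $2p$ and its maximal hitting time is $1/p$. The martingale bound of~\cite{Moulos} has exponent $2mp^2\delta^2$, and so calls for $L$ of order $p^{-2}$. Lemma~\ref{lem:2}, with $H=1/p$, has exponent $mp\delta^2/4$. It calls for $L$ of order $p^{-1}$, as (\ref{eq:oldL}) does.

If this chain starts in the state with reward $0$, its expected total over $m$ uses falls short of $m/2$ by an amount tending to $1/(4p)$, although $\pi_{\min}=1/2$. So the constant in (\ref{eq:A}) must depend on the speed of the chains. In particular, the estimate by $1/\pi_{\min}$ quoted as Lemma~2 in~\cite{GKL} fails for general initial distributions. The statement of Theorem~1 there does not rely on it.

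\emph{Example 3.} Let the state be the last two outcomes in a sequence of fair coin tosses. Then $P^2=\mathbf 1\pi$, so the eigenvalues are $1,0,0,0$ and the gap is $1$. This chain meets the hypotheses of~\cite{GKL}. However, it is not reversible, as \cite{Gillman} requires, and the absolute $L^2$ gap used in~\cite{Kachaiev} is zero~\cite[Appendix~A]{HL}. If every pair carries this chain, Theorem~\ref{thm:1} applies with any $L\ge64\tm^2$.

\section{Conclusion}\label{sec:concl}

We have proved the MLMR regret bound of Gai, Krishnamachari and Liu from one explicit solution of the Poisson equation, one elementary inequality and a count of labels. The result holds for all irreducible finite chains, under a weaker condition on the exploration constant.

We have not tried to optimize the dependence on $M$ or $\Delta_{\min}$, and the finer counts of~\cite{CWY,Kveton} are the natural tools for doing so. It would also be interesting to find an equally short analysis for restless chains, where the observed states of a pair no longer form a path of its chain.

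\end{document}
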